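# A Rank-Dependent Limit on the Value of Side Information in Noiseless Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many exactly observed entries per slice are needed to recover every slice of a bounded $m\times m\times n$ tensor of slice rank $r$ to constant accuracy. Farias and Li (2019) give a lower bound by counting parameters, and an upper bound that involves a signal strength $\gamma$. Let $\Gamma=\gamma n$. For fixed $r\ge7$, and $\gamma$ between $1/n$ and a small constant, we show that every estimator needs order
$$1+\min\left\{\frac{m+\sqrt{mn}}{\Gamma},\ \frac{m}{\Gamma^{1/(r-2)}}\right\}$$
randomly placed entries per slice. Computationally inefficient estimators attain this bound, up to logarithmic factors, whenever $\Gamma\le m^{(r-2)/(r-1)}$ or $\gamma\ge1/m$. Thus side information with the strength of $\Gamma$ full slices may reduce the data requirement by a factor of only $\Gamma^{1/(r-2)}$, and this exponent is sharp.

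## 1. Introduction

A retailer who records many kinds of user-item interaction hopes that each kind will make up for the sparsity of the others. Farias and Li (2019) model such data as $n$ matrices, or slices, of size $m\times m$ that share $r$-dimensional row and column spaces. They judge an estimator by its error on the worst slice. Their guarantees depend on a normalized $r$-th singular value $\gamma$. The product $\Gamma=\gamma n$ measures, in units of one dense slice, the total energy of the weakest latent feature.

Section G of their e-companion treats completion, where an expected $N$ entries per slice are observed without noise. It reduces this problem to noisy recovery and compares the outcome with the parameter count $N=\Omega(r^2+mr/n)$. The reduction makes no use of the fact that the observations are exact. One might therefore expect a better method to need only about $m/\Gamma$ entries per slice at fixed rank, compared with the $m$ entries needed for a single matrix.

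We show that this is not so. For fixed $r\ge7$ and constant accuracy, Table 1 gives the true requirement. With $\Gamma$ held fixed, it passes through three regimes as $n$ grows.

| Number of slices | Entries per slice, necessary and sufficient |
|---|---|
| $n\le m$ | $m/\Gamma$ |
| $m\le n\le m\Gamma^{2-2/(r-2)}$ | $\sqrt{mn}/\Gamma$ |
| $n\ge m\Gamma^{2-2/(r-2)}$ | $m/\Gamma^{1/(r-2)}$ |

**Table 1:** Sample complexity for fixed $r\ge7$, $1\le\Gamma\le m^{(r-2)/(r-1)}$, and $\gamma$ below a small constant. Powers of $\log(mn)$ are omitted.

For example, let $r=12$ and $\Gamma=\sqrt m$. With $n=m$ slices the requirement is about $m^{0.5}$, and with $n=m^2$ slices it is about $m^{0.95}$. The parameter count is $O(1)$ in both cases. The second case is harder because the estimator is not told which slices carry the weakest feature.

The following heuristic explains the exponent. Suppose most side activity concerns a single item, so that a slice shows about $q=N/m<1$ relevant entries. Let $r-1$ strong user features appear in all of these slices. Let the last feature appear with amplitude $a$ in $\Gamma m/a^2$ of them. The strong features then act as noise, except in two situations:

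- $r$ entries of a slice are observed, which has probability about $q^r$;
- two observed users have strong features within angle $a$ of each other, which has probability about $q^2a^{r-2}$.

These balance at $a=q$. About $\Gamma mq^{r-2}$ slices are then informative, against $m$ unknown feature values. Our lower bound makes this calculation rigorous. Our upper bound shows that, in the range of Table 1, these two situations can be exploited in every tensor.

### 1.1. Related Work

**Tensor completion.** Yuan and Zhang (2016) prove exact recovery under incoherence assumptions. Ghadermarzy et al. (2019) show that bounded tensors of fixed rank can be completed in *average* error from a number of entries linear in the dimensions. That guarantee does not control the worst slice. Barak and Moitra (2016) give evidence of a computational barrier above the parameter count. Our lower bound holds for all estimators.

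**Subspaces from partial observations.** Pimentel-Alarcón et al. (2016) characterize the completability of generic matrices through constraints on $r+1$ entries of a column. Gonen et al. (2016) and Cao et al. (2023) learn a subspace from second moments, using as few as two entries per vector. In our notation the bound of Cao et al. calls for about $m/\gamma^2$ observed pairs. A sparsely observed unfolding supplies these at $N\approx m/(\gamma\sqrt n)$, which is $\sqrt m$ times the middle row of Table 1. We are not aware of earlier work that identifies the exponent $1/(r-2)$.

**Shared subspaces under noise.** He et al. (2024) transfer subspaces between completion problems when each source has enough data to be completed alone. Zhang and Xia (2018) and Agterberg (2026) give statistical and computational limits for fully observed noisy data. The term $\sqrt{mn}$ has a known analogue for wide matrices in Gaussian noise (Cai and Zhang 2018). In our setting there is no noise, so the masking must come from the low-rank tensor itself.

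## 2. Model and Results

Let $M\in\mathbb R^{m\times m\times n}$ have slices $M^1,\dots,M^n$. Its unfoldings are $M_{(1)}=[M^1\cdots M^n]$ and $M_{(2)}=[M^{1\top}\cdots M^{n\top}]$. It has slice rank at most $r$ if both unfoldings have rank at most $r$. For $m\ge r$, let $\mathcal T$ be the set of such tensors with entries in $[-1,1]$ and
$$\min_{i=1,2}\sigma_r^2(M_{(i)})\ge \gamma m^2n/r=\Gamma m^2/r .$$
These are the tensors with $\gamma_M\ge\gamma$ in Corollary 1 of Farias and Li (2019).

Each entry is observed exactly, independently with probability $p$, and we write $N=m^2p$. The loss is
$$\mathrm{SMSE}(\hat M)=\max_{k\in[n]}\frac1{m^2}\mathsf E\|\hat M^k-M^k\|_F^2 .$$
Let $N_\eta$ be the infimum of those $N\in[1,m^2]$ at which some estimator has SMSE at most $\eta$ throughout $\mathcal T$. Estimators may be randomized and may know $r$ and $\gamma$. Put $L=\lceil\log_2(mn)\rceil$ and
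$$\Phi=1+\min\left\{\frac{m+\sqrt{mn}}{\Gamma},\ \frac{m}{\Gamma^{1/(r-2)}}\right\}.$$

**Theorem 1.** *Let $r\ge7$. There are $c,\gamma_0>0$, depending only on $r$, such that $N_{1/2}\ge c\,\Phi$ whenever $1/n\le\gamma\le\gamma_0$.*

The same bound holds for exact completion with probability $7/8$, because clipping such an estimator to $[-1,1]$ gives SMSE at most $1/2$.

**Theorem 2.** *Let $r\ge4$, $\eta\in(0,1/2]$ and $\Gamma\ge1$. There is a constant $C$, depending only on $r$ and $\eta$, such that*
$$N_\eta\le CL^{r^2}\left(1+\min\left\{\frac{m+\sqrt{mn}}{\Gamma},\ \frac{m}{\Gamma^{1/(r-2)}}+\Gamma\right\}\right).$$

**Corollary 1.** *Let $r\ge7$, $\eta\in(0,1/2]$ and $1/n\le\gamma\le\gamma_0$. If $\Gamma\le m^{(r-2)/(r-1)}$ or $\gamma\ge1/m$, then $c\,\Phi\le N_\eta\le CL^{r^2}\Phi$.*

Indeed, the first condition gives $\Gamma\le m\Gamma^{-1/(r-2)}$. The second gives $(m+\sqrt{mn})/\Gamma\le2m/\sqrt\Gamma\le 2m\Gamma^{-1/(r-2)}$.

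For constant $\gamma$ we have $\Phi\asymp1+m/n$, so the parameter count has the correct dependence on $m$ and $n$ in that case. Sections A and B prove the theorems. Section C shows that the conditions in the last sentence of Corollary 1 cannot simply be dropped.

## A. Proof of Theorem 1

We place a prior on $M$ and bound the Bayes risk one row at a time, as in Assouad's method (see Tsybakov 2009). In this section, constants depend only on $r$. We may assume that $m$ is large, since $\Phi\le1+m$ and $N_{1/2}\ge1$. Note that $n\ge1/\gamma_0$ is also large.

### A.1. Step 1: The Prior

Let $C_1$ be a large constant, and set
$$n_0=\lfloor n/2\rfloor,\qquad t=\lceil C_1\Gamma m/n_0\rceil,\qquad G=C_1\Gamma m/t .$$
For small $\gamma_0$ we have $t\le m/2$ and $C_1\le G\le n_0$. If $t>1$, then also $G\ge n_0/2$. Partition the columns into sets $J_1,\dots,J_r$ with $|J_1|=t$ and $|J_l|\ge m/(4r)$ for $l\ge2$.

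Fix an amplitude $a\in[\sqrt{G/n_0},1]$, to be chosen later, and let $\pi=G/(n_0a^2)\le1$. Draw the following independently:

- a matrix $W\in\mathbb R^{m\times(r-1)}$ with independent uniform unit rows;
- a uniform sign vector $u\in\{\pm1\}^m$;
- vectors $g_1,\dots,g_{n_0}\in\mathbb R^{r-1}$ with density $f(g)\propto(1-\|g\|^2)_+^B$, where $B=r$;
- scalars $b_1,\dots,b_{n_0}$, each zero with probability $1-\pi$ and otherwise a uniform sign.

The tensor has three kinds of nonzero slices:

- one *target* slice $u\mathbf 1^\top$;
- $n_0$ *side* slices $\frac12(Wg_k+ab_ku)\mathbf 1_{J_1}^\top$;
- for each $l\ge2$, $\lfloor n/(4r)\rfloor$ *filler* slices $We_1\mathbf 1_{J_l}^\top$.

The remaining slices are zero.

**Lemma 1.** *If $C_1$ is large enough, and then $\gamma_0$ is small enough, $M\in\mathcal T$ with probability at least $0.95$.*

*Proof of Lemma 1.* The entries lie in $[-1,1]$. Every column lies in the range of $[W\ u]$, and every row lies in the span of the $\mathbf 1_{J_l}$. So the slice rank is at most $r$.

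For $\nu$ independent copies of a vector $y$ with $\mathsf E\,yy^\top=I$, we have
$$\mathsf E\Big\|\nu^{-1}\sum_j y_jy_j^\top-I\Big\|_F^2\le\mathsf E\|y\|^4/\nu .$$
Apply this to the vectors $(\sqrt{r-1}\,W_i,u_i)$. Apply it also to $(g_k/\sigma,b_k/\sqrt\pi)$, where $\sigma^2$ is the variance of a coordinate of $g_k$. The right sides are at most $C/m$ and $C/(n_0\pi)\le C/C_1$. By Markov's inequality, with probability at least $0.95$,
$$[W\ u]^\top[W\ u]\succeq cmI,\qquad \sum_k(g_k,ab_k)(g_k,ab_k)^\top\succeq cGI .$$
On this event, the matrix $D$ with columns $\frac12(Wg_k+ab_ku)$ has $\sigma_r^2(D)\ge cmG$. Since $M_{(1)}$ contains $t$ copies of $D$, we get $\sigma_r^2(M_{(1)})\ge cC_1\Gamma m^2$. Also,
$$M_{(2)}M_{(2)}^\top\succeq\|D\|_F^2\,\mathbf 1_{J_1}\mathbf 1_{J_1}^\top+cnm\sum_{l\ge2}\mathbf 1_{J_l}\mathbf 1_{J_l}^\top .$$
Hence $\sigma_r^2(M_{(2)})\ge c\min\{C_1,1/\gamma\}\,\Gamma m^2$. Here $c$ does not depend on $C_1$, so both bounds can be made at least $\Gamma m^2/r$. ■

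### A.2. Step 2: The Information in One Slice

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a side slice, let $T$ be the set of rows that have an observed entry in $J_1$. Given the observed positions, the data from this slice are equivalent to $W_Tg+ab\,u_T$.

Fix a row $i$, and condition on $W$ and $u_{-i}$. Let $h_T^2$ be the squared Hellinger distance between the laws of this vector under $u_i=1$ and $u_i=-1$.

**Lemma 2.** *We always have $h_T^2\le2\pi$, and $h_T^2=0$ unless $i\in T$ and $|T|\ge2$. If $|T|\le r-1$ and $\kappa=\min\{1,a/\sigma_{|T|}(W_T)\}$, then*
$$h_T^2\le C(\pi^2\kappa^4+\pi\kappa^B).$$
*This holds for any exponent $B\ge4$ in $f$, with $C$ depending on $r$ and $B$.*

*Proof of Lemma 2.* The two laws share a component of mass $1-\pi$, so $h_T^2\le2\pi$. They are equal if $i\notin T$. They are also equal if $T=\{i\}$, because $b$ is symmetric.

For $\|v\|\le1$, the density of $g+bv$ is $f+\pi\psi$, where
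$$\psi(g)=\tfrac12\big(f(g+v)+f(g-v)\big)-f(g).$$
Put $\varrho=1-\|g\|$, and consider two regions.

- Where $\varrho\ge\|v\|$, Taylor's theorem gives $|\psi|\le C\|v\|^2\varrho^{B-2}$. Since $f\ge c\varrho^B$, we get $\psi^2/f\le C\|v\|^4$.
- Elsewhere $|\psi|\le C\|v\|^B$, and $\psi$ vanishes outside the ball of radius 2.

Therefore
$$h^2(f+\pi\psi,f)\le\int\min\{\pi^2\psi^2/f,\ \pi|\psi|\}\le C(\pi^2\|v\|^4+\pi\|v\|^B).\tag{1}$$

If $\kappa\ge r^{-1/2}$, the claim follows from $h_T^2\le2\pi$. Otherwise, for either value of $u_i$, we can write $au_T=W_Tv$ with $\|v\|\le\sqrt r\,\kappa\le1$. The data are then $W_T(g+bv)$. By data processing, (1) bounds the distance from either law to the law of $W_Tg$. The triangle inequality completes the proof. ■

Let $q=mpt$. Each row belongs to $T$ independently, with probability at most $q/m$.

**Lemma 3.** *If $q\le a$, then averaging over $W$, $u_{-i}$ and $T$ gives*
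$$\mathsf E\,h_T^2\le\frac{Cq^2}{m}\left(\pi^2a^4+\pi a^{r-2}\right).$$

*Proof of Lemma 3.* Fix $T$ of size $\tau\in[2,r-1]$. We use the distance argument for small singular values (see Rudelson and Vershynin 2009). The value $\sigma_\tau(W_T)$ is at least $\tau^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance is the length of the projection of a uniform unit vector onto an independent subspace of dimension $r-\tau$. Thus
$$\mathsf P(\sigma_\tau(W_T)\le y)\le Cy^{r-\tau}.\tag{2}$$
Integrating gives $\mathsf E\kappa^j\le Ca^{\min\{j,r-\tau\}}$ for $j\in\{4,r\}$, with an extra factor $\log(e/a)$ when $j=r-\tau$.

We have $\mathsf P(i\in T,|T|=\tau)\le q^\tau/m$. Since $q\le a$, the second term in Lemma 2 contributes at most
$$C\pi q^\tau a^{r-\tau}/m\le C\pi q^2a^{r-2}/m .$$
The first term obeys the same bound when $r-\tau\le3$. When $r-\tau\ge5$, it contributes at most $C\pi^2q^2a^4/m$. This is also true when $r-\tau=4$, because then $\tau\ge3$ and $q\log(e/a)\le1$.

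Finally, sets with $|T|\ge r$ contribute at most $2\pi q^r/m\le2\pi q^2a^{r-2}/m$. ■

### A.3. Final Steps

Reveal $W$, $u_{-i}$ and the observed positions. Let $\Delta_i$ be the squared Hellinger distance between the laws $P,Q$ of all the data under $u_i=\pm1$. The conditional Bayes risk for $u_i$ under squared loss is
$$1-\frac12\int\frac{(dP-dQ)^2}{dP+dQ}\ge1-\Delta_i .$$
Suppose that $\mathsf E\Delta_i\le0.1$ for every $i$. Then the Bayes risk on the target slice is at least $0.9$. We may clip the estimator so that its loss is at most 4. By Lemma 1, its worst risk on $\mathcal T$ is at least $0.9-4(0.05)>1/2$.

It remains to bound $\mathsf E\Delta_i$. The slices are independent under both $P$ and $Q$, and $h^2$ is subadditive over products. Row $i$ of the target is seen with probability at most $N/m$. Hence
$$\mathsf E\Delta_i\le2N/m+n_0\,\mathsf E\,h_T^2 .\tag{3}$$
We use the identity $Gq=C_1\Gamma N$ in two cases.

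*Case 1: $N\le cm/\Gamma$.* Take $a=1$. By Lemma 2, the last term of (3) is at most $2n_0\pi q/m=2C_1\Gamma N/m$. So $\mathsf E\Delta_i\le0.1$ for small $c$.

*Case 2: $n\ge m$ and $N\le c\min\{\sqrt{mn}/\Gamma,\ m\Gamma^{-1/(r-2)}\}$.* If $t=1$, then $q=N/m$. If $t>1$, then $q\le2C_1\Gamma N/n_0$. In either case $q\le1$ for small $c$.

Take $a=\max\{q,\sqrt{G/n_0}\}$, so that $a^{r-4}\le q^{r-4}+G/n_0$. Lemma 3 gives
$$n_0\,\mathsf E\,h_T^2\le\frac Cm\left(\frac{G^2q^2}{n_0}+Gq^{r-2}\right)\le C\left(\frac{\Gamma^2N^2}{mn}+\Gamma\Big(\frac Nm\Big)^{r-2}\right).$$
For $t=1$ the second inequality is a substitution. For $t>1$ it uses $Gq^{r-2}\le2G^2q^2/n_0$. Again $\mathsf E\Delta_i\le0.1$ for small $c$.

When $n<m$ we have $\sqrt{mn}/\Gamma<m/\Gamma$. The two cases and $N_{1/2}\ge1$ therefore give $N_{1/2}\ge c\,\Phi$. ■

## B. Proof of Theorem 2

Like slice learning, our estimators first find subspaces and then fit each slice within them. We give two ways to find the subspaces, one for each term of the minimum.

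Fix $\varepsilon\in(0,1/4)$, to be chosen at the end. The constants $c,C$ may now depend on $r$ and $\varepsilon$, while $O_r(\cdot)$ hides constants that depend only on $r$. Since $p=1$ gives exact recovery, we may assume that $m$ is large and that the sampling rates below sum to at most 1.

A sample of rate $p$ can be turned into independent samples of any rates that sum to at most $p$. To do so, thin it to the rate of their union, and assign each remaining entry to a random nonempty set of samples with the appropriate conditional law.

We use a standard fact, which we call the *basis fact*. Any finite family of vectors spanning a $d$-dimensional space contains $d$ members that express all the others with coefficients in $[-1,1]$. To see this, choose $d$ members of maximal volume and apply Cramer's rule.

Apply the basis fact to the rows of both unfoldings. This gives
$$A:=M_{(1)}=ZS,\qquad M^k=ZR^kY^\top,$$
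where $Z,Y\in[-1,1]^{m\times r}$, the matrix $S$ consists of $r$ rows of $A$, and $R^k$ is an $r\times r$ submatrix of $M^k$. Write $z_i$ for the rows of $Z$ and $s_j$, $j\in[mn]$, for the columns of $S$. Let $\Sigma=SS^\top$. Since $\|Z\|_2^2\le mr$,
$$\lambda:=\lambda_{\min}(\Sigma)\ge\Gamma m/r^2.\tag{4}$$

For a subspace $F\subseteq\mathbb R^m$, define
$$\mathrm{err}(F)=\inf_{\tilde Z}\frac1m\sum_i\min\{1,\|\tilde z_i-z_i\|_\infty\},$$
where $\tilde Z$ ranges over $m\times r$ matrices with columns in $F$. We seek a low-dimensional $F$ with small error. Transposing the slices gives a corresponding subspace $F'$ for $Y$.

### B.1. Step 1a: Subspaces from Second Moments

The first method tests whether a vector is orthogonal to the column space. A union bound over all vectors requires a test with exponentially small error.

**Lemma 4.** *Let $\xi,\xi'\in\mathbb R^n$ be independent and identically distributed, with mean $\mu$ and independent coordinates. Suppose each coordinate is a sum of independent $[-1,1]$-valued variables whose absolute values have total mean at most $v$, where $v>0$. For $Q\ge1$, there is a test that, with probability at least $1-Ce^{-Q}$, accepts if $\|\mu\|^2\le v$ and rejects if $\|\mu\|^2\ge C_2v(Q+L\sqrt{nQ})$.*

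*Proof of Lemma 4.* Let $\bar\xi$ be $\xi'$ with its coordinates clipped to $[-\tau,\tau]$, where $\tau=2v+CL$. Given $\bar\xi$, Bernstein's inequality shows that with probability at least $1-2e^{-Q}$,
$$|\langle\bar\xi,\xi-\mu\rangle|\le\theta:=C\big(\sqrt{vQ}\,\|\bar\xi\|+\tau Q\big),$$
where $C\ge1$. We reject when $\langle\bar\xi,\xi\rangle>2\theta$. If $\|\mu\|^2\le v$, then $\langle\bar\xi,\mu\rangle\le\theta$, so the test accepts.

For the other case, note that $|\mu_k|\le v$ and
$$\mathsf P(|\xi'_k-\mu_k|>y)\le2\exp\big(-y^2/(2v+2y)\big).$$
Integrating this tail beyond $\tau-v$ gives $|\mathsf E\bar\xi_k-\mu_k|\le1/n$. Also $|\bar\xi_k-\mu_k|\le\min\{|\xi_k'-\mu_k|,2\tau\}$. So $\bar\xi_k-\mu_k$ has second moment at most $v$ and sub-Gaussian norm at most $C\sqrt\tau$. With probability at least $1-Ce^{-Q}$, it follows that
$$\langle\bar\xi,\mu\rangle\ge\|\mu\|^2-C\sqrt{\tau Q}\,\|\mu\|,\qquad\|\bar\xi-\mu\|^2\le C\big(nv+(v+L^2)Q\big).$$
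For the second bound, use the sub-exponential Bernstein inequality if $v\ge L$. If $v<L$, use the Chernoff bound for summands in $[0,CL^2]$. Consequently,
$$\theta\le C\big(\sqrt{vQ}\,\|\mu\|+v\sqrt{nQ}+(v+L^2)Q\big).$$
Since $\|\mu\|^2\le nv^2$, the hypothesis also gives $\|\mu\|^2\ge\|\mu\|^4/(nv^2)\ge C_2^2L^2Q$. For large $C_2$ we conclude that $\langle\bar\xi,\mu\rangle\ge\|\mu\|^2/2>3\theta$, and the test rejects. ■

**Lemma 5.** *From two samples of rate $p_0$, where $m^2p_0=CL^3(m+\sqrt{mn})/\Gamma$, one can find $F$ of dimension $r$ with $\mathsf E\,\mathrm{err}(F)=O_r(\varepsilon)$.*

*Proof of Lemma 5.* Consider grid vectors $w\in[-1,1]^m$, whose coordinates are multiples of $1/(mn)$, and nonempty sets $J\subseteq[m]$. Let $\xi_k$ be the sum of $w_iM^k_{ij}$ over the entries of slice $k$ in the first sample with $j\in J$. Define $\xi'$ in the same way from the second sample. Then $\mu_k=p_0w^\top M^k\mathbf 1_J$, and we may take $v=p_0m|J|$.

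With $Q=CmL$, the conclusion of Lemma 4 holds for all pairs $(w,J)$ with probability at least $1-\varepsilon$. Assume this event. Call a grid vector *accepted* if it is accepted for every $J$.

If $w\in[-1,1]^m$ and $Z^\top w=0$, then its rounding to the grid has $|\mu_k|\le v/(mn)$. Since $v\le m^2$, this gives $\|\mu\|^2\le v$, so the rounding is accepted.

Now let $w$ be a grid vector with $\|Z^\top w\|_\infty\ge\varepsilon m$. By (4),
$$\sum_k\|w^\top M^k\|^2=w^\top Z\Sigma Z^\top w\ge c\Gamma m^3 .$$
The vectors $w^\top M^k$ lie in a common $r$-dimensional space. So some unit vector $y$ has $\sum_k(w^\top M^ky)^2\ge c\Gamma m^3$.

Decompose the positive and negative parts of $y$ into level sets. This gives $y=\sum_J\beta_J\mathbf 1_J/\sqrt{|J|}$ with $\sum_J|\beta_J|\le C\sqrt L$. Indeed, for a part sorted as $y_1\ge y_2\ge\dots\ge0$, the sum is $\sum_ly_l(\sqrt l-\sqrt{l-1})\le(\sum_{l\le m}1/l)^{1/2}$. By the triangle inequality, some $J$ satisfies
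$$\sum_k(w^\top M^k\mathbf 1_J)^2\ge c|J|\Gamma m^3/L .$$
For this $J$ we have $\|\mu\|^2/v\ge c\Gamma m^2p_0/L\ge C_2(Q+L\sqrt{nQ})$. Hence $w$ is rejected.

Output any $r$-dimensional $F$ such that every $w\in F^\perp\cap[-1,1]^m$ has an accepted rounding. The column space of $Z$ qualifies. For any qualifying $F$, all such $w$ satisfy $\|Z^\top w\|_\infty\le\varepsilon m+1\le2\varepsilon m$. By the duality of $\ell_1$ and $\ell_\infty$, each column of $Z$ is within $\ell_1$ distance $2\varepsilon m$ of $F$. Thus $\mathrm{err}(F)\le2r\varepsilon$. ■

### B.2. Step 1b: Subspaces from Approximate Linear Relations

The second method uses the exactness of the observations. It looks for groups of users whose entries satisfy approximate linear relations. The next lemma will show that such groups exist.

**Lemma 6.** *Let $a\in[2^{-L},1]$, $\rho\in(0,1]$ and $1\le d\le r-1$. Put $\mathcal Y=\rho\mathbb Z^d\cap[-\sqrt r/a,\sqrt r/a]^d$. There is a family of $O_r(L\rho^{-(r-1)}a^{-(r-1-d)})$ matrices $E\in\mathbb R^{r\times d}$ with the following property. If $\zeta\in\mathbb R^r$ has $\|\zeta\|_\infty\le\sqrt r/a$ and $\min_l|\zeta_l|\le\sqrt r$, then $\|\zeta-Ey\|_\infty\le2\rho$ for some $E$ in the family and some $y\in\mathcal Y$.*

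*Proof of Lemma 6.* Let $\zeta\ne0$. At the cost of a factor $r!$ in the count, assume $|\zeta_1|\ge\dots\ge|\zeta_r|$. Let $R$ be the least power of two that is at least $\max\{1,|\zeta_1|\}$. There are $O_r(L)$ possible values of $R$.

Obtain $y$ by rounding $\zeta_1,\dots,\zeta_d$ toward zero to multiples of $\rho$. For $l>d$, obtain $\beta_l$ by rounding $\zeta_l/\zeta_1$ toward zero to a multiple of $\rho/R$. Set $(Ey)_l=y_l$ for $l\le d$, and $(Ey)_l=\beta_ly_1$ for $l>d$. Each coordinate has error at most $2\rho$.

Given $R$, each $\beta_l$ has $O_r(1/(a\rho))$ possible values. The last one has only $O_r(1/\rho)$, because $|\zeta_r/\zeta_1|\le2\sqrt r/R$. ■

**Lemma 7.** *Let $q=\Gamma^{-1/(r-2)}$. From $K=\lceil CL^{r^2}\rceil$ samples of rate $q/m$, one can find $F$ of dimension at most $CL^{r+1}\Gamma$ with $\mathsf E\,\mathrm{err}(F)=O_r(\varepsilon)$.*

*Proof of Lemma 7.* Let $b=\lceil r/\varepsilon\rceil$. Let $\Lambda=C_3L$ with $C_3$ large, and $\rho=\varepsilon/(4\Lambda)$. For each *level* $a\in\{1,\frac12,\dots,2^{-L}\}$ we construct an $m\times m$ matrix $\Pi_a$. The output $F$ is the sum of their ranges.

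At level $a$, set $d=1$ if $a\ge q$, and $d=r-1$ otherwise. Let $H=\lceil CL^ra^{-(r-1-d)}\rceil$ bound the size of the family in Lemma 6. Then $H\le CL^r\Gamma$. Each $\Pi_a$ will have rank at most $CH$, which gives the dimension bound.

Put $\ell=\lfloor\varepsilon m/H\rfloor$. If $\ell\le b$, then $m\le CH$ and we take $\Pi_a=I$. Otherwise we proceed as follows.

*Candidates.* A candidate consists of $\nu=\lceil(1-\varepsilon)m/\ell\rceil\le CH$ disjoint groups of $\ell$ rows, together with a label $y_i\in\mathcal Y$ for each row. There are at most $e^{CmL}$ candidates.

A set $T$ of $d+1$ rows is *internal* if it lies in one group. Column $j$ of $A$ *violates* an internal set $T$ if no $\theta\in\mathbb R^d$ satisfies
$$|A_{ij}-\langle y_i,\theta\rangle|\le\varepsilon a\quad\text{for all }i\in T.$$
Let $\mathcal V$ be the number of violating columns, averaged over the internal sets.

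*Some candidate has $\mathcal V\le\lambda/(\Lambda a)^2$.* Express $z_i$ and $s_j$ in an orthonormal eigenbasis of $\Sigma$, with the eigenvalue $\lambda$ last. Divide the first $r-1$ coordinates of $z_i$ by $a$ to obtain $\zeta_i$. Multiply those of $s_j$ by $a$ to obtain $s_j'$. Then $A_{ij}=\langle\zeta_i,s'_j\rangle$, and Lemma 6 applies to each $\zeta_i$.

The squares of the last coordinates of the $s_j$ sum to $\lambda$. So all but $\lambda/(\Lambda a)^2$ columns have last coordinate at most $\Lambda a$ in absolute value. These columns satisfy $\|s'_j\|_1\le2\Lambda a$.

Take the labels from Lemma 6, and sort the rows into classes according to their matrix $E$. Cut each class into groups of size $\ell$. This loses at most $H\ell\le\varepsilon m$ rows, so we can keep $\nu$ groups. For the columns above, $\theta=E^\top s'_j$ fits a whole group to within $4\rho\Lambda a=\varepsilon a$.

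*Selecting a candidate.* In each of the $K$ samples, count the columns whose set of observed rows is exactly an internal set that they violate. Select a candidate with the least total count.

For a fixed candidate, the count is a sum of independent indicators with mean $\alpha\mathcal V$, where
$$\alpha=K\nu\binom{\ell}{d+1}\Big(\frac qm\Big)^{d+1}\Big(1-\frac qm\Big)^{m-d-1}\ge cKq^{d+1}H^{-d}\ge\frac{cKa^2}{L^{r(r-1)}\Gamma}.$$
The last step uses $q^2a^{r-2}\ge a^2q^{r-2}$ when $a\ge q$, and $q^r\ge a^2q^{r-2}$ when $a<q$.

By Chernoff and union bounds, with probability at least $1-\varepsilon$, every count at every level lies in $[\alpha\mathcal V/2-CmL,\ 2\alpha\mathcal V+CmL]$. Choose the constant in $K$ large, after $C_3$. By (4), the selected candidates then satisfy
$$\mathcal V\le\frac{4\lambda}{(\Lambda a)^2}+\frac{CmL}\alpha\le\frac{5\lambda}{(\Lambda a)^2}.\tag{5}$$

*Defining $\Pi_a$.* In each selected group, draw a uniformly random set $\mathcal B$ of $b$ rows. For $i\in\mathcal B$, set $(\Pi_ax)_i=x_i$. Call another row $i$ of the group *covered* if $y_i=\sum_{l\in\mathcal B'}\beta_ly_l$ for some $d$-element set $\mathcal B'\subseteq\mathcal B$ and coefficients $|\beta_l|\le1$. For a covered row, fix one such representation and set $(\Pi_ax)_i=\sum_{l\in\mathcal B'}\beta_lx_l$. All other rows of $\Pi_a$ are zero. Its rank is at most $b\nu\le CH$.

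If $i$ is covered and column $j$ violates no $(d+1)$-element subset of $\mathcal B\cup\{i\}$, then
$$|A_{ij}-(\Pi_aA)_{ij}|\le r\varepsilon a.\tag{6}$$

*Most pairs are predicted well.* For the analysis, weight the columns by their leverage scores $\omega_j=s_j^\top\Sigma^{-1}s_j/r$, as in Drineas et al. (2008). These weights sum to 1, and $\lambda\omega_j\le1$. Assign column $j$ to the level $a$ with $a/2<\sqrt{\lambda\omega_j}\le a$. The columns with no level have total weight at most $1/(\lambda mn)\le\varepsilon$.

Call $(i,j)$ *good* if $j$ has a level and (6) holds at that level. Given the matrices $\Pi_a$, let $\varphi$ be the probability that $(i,j)$ is not good, where $i$ is uniform and $j\sim\omega$ independently. Levels with $\Pi_a=I$ and rows in the sets $\mathcal B$ cause no failures.

At any other level, $i$ lies outside the groups with probability at most $\varepsilon$. Condition on $i$ lying in a group but outside $\mathcal B$. Then $\mathcal B\cup\{i\}$ is a uniform subset of a uniform group, and $i$ is uniform within that subset. By the basis fact, $i$ is uncovered with probability at most $d/(b+1)\le\varepsilon$.

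The expected number of columns violating some subset of $\mathcal B\cup\{i\}$ is at most $2^{b+1}\mathcal V$. Each column of level $a$ has weight at most $a^2/\lambda$. By (5), violations over all levels contribute at most $5\cdot2^{b+1}(L+1)/\Lambda^2\le\varepsilon$. Adding the probability that (5) fails, we obtain $\mathsf E\varphi\le5\varepsilon$.

*Recovering $Z$.* For $\omega_j>0$, the vectors $v_j=\Sigma^{-1/2}s_j/\sqrt{r\omega_j}$ have unit length, and $\sum_j\omega_jv_jv_j^\top=I/r$. Draw $j_1,\dots,j_r$ independently from $\omega$, and let $V$ have rows $v_{j_1},\dots,v_{j_r}$. The Cauchy–Binet formula gives $\mathsf E\det(V)^2=r!/r^r=:2c_0$. Since $|\det V|\le1$, the event $\det(V)^2\ge c_0$ has probability at least $c_0$. On this event $\|V^{-1}\|_2=O_r(1)$.

We can therefore fix $j_1,\dots,j_r$ in this event so that, for all but a fraction $r\varphi/c_0$ of the rows $i$, every pair $(i,j_l)$ is good. We have the identity
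$$z_i=\Sigma^{-1/2}V^{-1}\big(A_{ij_l}/\sqrt{r\omega_{j_l}}\big)_{l\le r}.$$
Define $\tilde z_i$ by replacing $A_{ij_l}$ with $(\Pi_aA)_{ij_l}$, where $a$ is the level of $j_l$, or with zero if $j_l$ has no level. The columns of $\tilde Z$ lie in $F$.

For a good pair, (6) bounds the replacement error by $2r\varepsilon\sqrt{\lambda\omega_{j_l}}$. Since $\|\Sigma^{-1/2}\|_2=\lambda^{-1/2}$, every row whose $r$ pairs are good has $\|\tilde z_i-z_i\|_\infty=O_r(\varepsilon)$. Hence $\mathrm{err}(F)=O_r(\varepsilon+\varphi)$, and we take expectations. ■

### B.3. Step 2: Fitting the Slices

**Lemma 8.** *Suppose $F$ and $F'$ have dimension at most $D$, where $D\ge1$. From a fresh sample of rate $N_0/m^2$, one can obtain an estimator with*
$$\mathrm{SMSE}\le4r^2\big(\mathrm{err}(F)+\mathrm{err}(F')\big)+O_r\big(\sqrt{D/N_0}\big).$$

*Proof of Lemma 8.* Consider the products $PP'^\top$, where $P$ has $r$ columns in $F$ and $P'$ has $r$ columns in $F'$. Let $\mathcal G$ be the set of these matrices with entries clipped to $[-1,1]$. It contains the clipped version of $\tilde ZR^k\tilde Y^\top$. The squared error of that matrix at $(i,j)$ is at most
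$$4r^2\big(\min\{1,\|\tilde z_i-z_i\|_\infty\}+\min\{1,\|\tilde Y_j-Y_j\|_\infty\}\big),$$
where $Y_j$ denotes row $j$ of $Y$. Averaging gives the first term.

We use two standard results. First, a class of functions that are quadratic polynomials in $d$ real parameters has pseudo-dimension $O(d)$, and clipping does not increase it. This follows from Warren's bound on sign patterns (see Anthony and Bartlett 1999, Chapters 8 and 11). Second, for a $[-1,1]$-valued class of pseudo-dimension $d$, the expected supremum of a Rademacher sum over $s$ points is $O(\sqrt{ds})$ (see van der Vaart and Wellner 1996, Sections 2.2 and 2.6).

Here $d\le2rD$. For each member of $\mathcal G$, sum its squared errors over the sampled entries of slice $k$ and divide by $N_0$. By symmetrization and contraction, this differs from its mean squared error by $O_r(\sqrt{D/N_0})$ in expectation, uniformly over $\mathcal G$. An approximate least-squares fit over $\mathcal G$ therefore has the stated risk on every slice. ■

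### B.4. Final Steps

Construct $F$ and $F'$ by Lemma 5 or by Lemma 7. Choose $\varepsilon$ so that the first term in Lemma 8 has expectation at most $\eta/2$. Then choose $N_0=CD$ so that the second term is at most $\eta/2$. The total number of entries per slice for the two methods is at most
$$CL^3\,\frac{m+\sqrt{mn}}\Gamma+C\qquad\text{and}\qquad\frac{2Km}{\Gamma^{1/(r-2)}}+CL^{r+1}\Gamma,$$
respectively. Using the cheaper method proves Theorem 2. ■

## C. Commentary on the Scope of the Results

The exponent $1/(r-2)$ comes from users with nearly parallel strong features. When $\Gamma$ is very large compared with $m$, a tensor can avoid such near-coincidences, and the problem becomes harder than $\Phi$ predicts.

**Proposition 1.** *Let $r\ge7$ and let $H$ be a sufficiently large integer. Set $m=H^{4r}$, $\Gamma=m^{r-2}$ and $n=m^{2r+1}$. Then $\Phi\le2$, but $N_{1/2}\ge m^{1/(4r)}/40$.*

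*Proof of Proposition 1.* Use the prior of Section A with $B=4r^2$ and $a=H^{-(r+1)}$. Split the rows into $H$ equal classes, and draw one pair $(W_i,u_i)$ per class. Here $t=1$ and $n_0\pi=C_1m^rH^{-(2r-2)}$. The proof of Lemma 1 applies with $C/H$ in place of $C/m$.

Lemma 2 applies with $T$ the set of observed classes. By (2) and a union bound, with probability at least $1-C/H$, every set of at most $r-1$ classes has least singular value at least $H^{-r}$. On this event $\kappa\le1/H$.

Let $N\le H/40$, so that $q=N/m\le H/m$. A given class is seen in the target slice with probability at most $N/H$. For the sign of that class,
$$\mathsf E\Delta_i\le\frac CH+\frac{2N}H+Cn_0\pi\big(\pi+H^{-B}+q^r\big)\le\frac1{20}+\frac CH .$$
This is at most $0.1$ for large $H$, and the argument of Section A.3 concludes the proof. ■

We have not determined $N_\eta$ throughout the region where $\Gamma>m^{(r-2)/(r-1)}$ and $\gamma<1/m$. Our constants depend on $r$, so the results do not cover growing rank. The estimators in Section B use exhaustive search, and we do not know which rates are attainable in polynomial time.

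For small $\gamma$, the tensors in Theorem 1 concentrate their side slices on a few items, which the completion guarantee of Farias and Li allows. Any guarantee that improves on the order of $\Phi$ must exclude these tensors through an assumption beyond bounded entries, slice rank and $\gamma_M$.
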